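\documentclass[10pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cadlag}{c\`adl\`ag}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{A short proof of the model-free Cover theorem in continuous-time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chiu's extension \cite{HC} of Cover's theorem to
continuous-time without probability. The theorem is an exact Gaussian formula
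for the wealth of the universal portfolio relative to the best convex
combination of finitely many path-dependent strategies, along \cadlag{} price
paths of finite quadratic variation. We prove it under the original hypotheses,
together with the existence of the wealths involved and the $O(\ln t)$ error
bound.

The wealth of a convex combination is written down in terms of the given wealths
and a Lebesgue--Stieltjes integral, and is identified by its jumps. The Hessian
of its logarithm is then explicit, and the theorem follows from Taylor's formula.
No It\^o formula, pathwise integral against prices, path-dependent differential
equation or convergence of maximisers is needed.
\end{abstract}

\noindent\textbf{Keywords:} Universal portfolio; model-free finance; quadratic
variation; change of time.

\tableofcontents

\section{Introduction}

The universal portfolio of Cover \cite{TC} spreads its capital evenly over all
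constant rebalanced portfolios. In discrete time, its log wealth trails that of
the best of them by $O(\ln t)$ \cite[Thm.~6.1]{TC}. Jamshidian \cite{FJ} carried
this result over to It\^o processes. Chiu \cite{HC} proved it in continuous-time
without probability, for \cadlag{} prices and for the convex combinations
$\theta(b)=\sum_k b_k\theta^{(k)}$ of $m$ path-dependent strategies. His main
theorem \cite[Thm.~5.26]{HC} is an exact formula for the ratio of the two wealths.

Most of the work behind that theorem lies in the passage from discrete to
continuous time. One must show that $\theta(b)$ has a wealth $W(b)$ at all, that
the universal portfolio has one, and that the curvature of $b\mapsto\ln W(b)$
survives the limit. In \cite{HC} this takes a path-dependent partial differential
equation (PPDE), a functional It\^o formula, a converse to that formula, and a
study of the discrete optimisation problems along the partitions.

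In this article, we replace these steps by a verification. Self-financing says
only that wealth is a continuous functional, stands still when prices do, and has
the right jumps. These properties can be checked directly on the candidate
\[
\ln W(b)=\sum_{k=1}^m b_k\left(\ln W(\theta^{(k)})+Q(\mathbf e_k)\right)-Q(b),
\]
where $Q(b)$ is an ordinary integral against the quadratic variation. The terms
that may have infinite variation are supplied by the given wealths. They are
linear in $b$, so the Hessian is that of $-Q$, which we compute exactly. The only
convergence along the partitions that needs an argument is the continuity of
$Q(b)$, and a change of time reduces it to bounded convergence
(Lem.~\ref{lem:time}).

The main theorem is Thm.~\ref{thm:main} and the error bound is
Cor.~\ref{cor:asym}. The proofs take only definitions from \cite{HC}. Beyond
textbook analysis, they use only the basic properties of quadratic variation
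stated in \S\ref{sec:not}.

\subsection{Literature positioning}

\paragraph{Universal portfolios}
Pathwise universal portfolios for continuous prices are studied by Cuchiero,
Schachermayer \& Wong \cite{CSW}, Allan, Cuchiero, Liu \& Pr\"omel \cite{All} and
Han \& Schied \cite{HS}. For the exact ratio with jumps and path-dependent
strategies, the only earlier proof we know is that of \cite{HC}.
Table~\ref{tab} compares it with ours. We keep two of its ideas. Averaging wealths
and comparing the average with a Gaussian integral goes back to Cover. Turning a
two-sided comparison into an equality by the intermediate value theorem is due
to Chiu.

\paragraph{Pathwise calculus}
The notions of continuity and self-financing are those of Chiu \& Cont
\cite{CC2,CC3}, who build on F\"ollmer \cite{HF}. Our candidate has the form of
the exponential of Dol\'eans-Dade \cite{DD}, of which pathwise versions are
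derived from It\^o's formula in \cite[\S3.1]{YH} and \cite[Lem.~5.12]{HC}. The
difference $\sum_k b_kQ(\mathbf e_k)-Q(b)$ is the excess growth of stochastic
portfolio theory \cite{ERF}. Reading an identity off its jumps is the principle
of the semimartingale calculus of \v Cern\'y \& Ruf \cite{CR}, who follow \'Emery.

For integrands that depend only on left limits, Lem.~\ref{lem:time} is known
\cite[Lem.~4.15]{CC2}; see also \cite[Lem.~2.6]{YH}. We let the integrand depend
on the value after the jump as well. The It\^o correction and the series of jumps
then form one integral, and the usual separation of large and small jumps
disappears. The proof adapts the quantile argument for Skorokhod's representation
theorem on the line \cite[Thm.~25.6]{PB}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.27\textwidth}}
\toprule
\textbf{Step} & \textbf{Chiu \cite{HC}} & \textbf{Here}\\
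\midrule
Wealth & Representation by pathwise integrals; PPDE & The definition, rewritten\\[2pt]
Existence of $W(b)$ & Functional It\^o formula, and a converse obtained by
adapting its proof & Change of time; check of jumps\\[2pt]
Regularity in $b$ & Extension beyond the simplex; uniform convergence of concave
functions & Explicit Hessian\\[2pt]
Universal wealth & Generalised dominated convergence; PPDE & Bounded convergence\\[2pt]
Gaussian bounds & Limits of discrete maximisers and of discrete Taylor
expansions & One Taylor expansion\\[2pt]
Continuous paths & Separate computation & Included\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\section{Notations}\label{sec:not}

Vectors are divided componentwise, $\top$ denotes transposition, and symmetric
matrices carry the Loewner order. The simplex
$\Delta_m:=\{b\in\R_+^m \mid \sum_k b_k\le1\}$ has vertices
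$0,\mathbf e_1,\dots,\mathbf e_m$ and volume $1/m!$. For a \cadlag{} path
$x:\R_+\to\R^d$ we put $x(0-):=x(0)$ and $\Delta x(t):=x(t)-x(t-)$. Its stopped
paths are $x_t:=x(\cdot\wedge t)$ and $x_{t-}:=x_t-\Delta x(t)\I_{[t,\infty)}$.

Fix partitions $\pi_n=\{0=t_0<\dots<t_{k_n}\}$ with $t_{k_n}\to\infty$ and mesh
tending to $0$ on compacts. With $\max\emptyset:=0$, write
\[
t_n':=\max\{t_i\in\pi_n\mid t_i<t\},\qquad
x^n:=\sum_{i<k_n}x(t_{i+1})\I_{[t_i,t_{i+1})}.
\]
We use $x^n$ only on bounded time intervals and for large $n$. We write $x\in QV$
if the functions
\[
q_n(t):=\sum_{\pi_n\ni t_i\le t}(x(t_{i+1})-x(t_i))(x(t_{i+1})-x(t_i))^\top
\]
converge in the Skorokhod J$_1$ topology, and call the limit $[x]$. We recall
from \cite{CC} and \cite[Prop.~2.2, Ex.~3.3]{CC2} that $QV$ contains the step
paths, is closed under both kinds of stopping, and satisfies
\begin{equation}\label{eq:qv}
\Delta[x]=\Delta x\,\Delta x^\top .
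\end{equation}
Since $[x^n]=q_n-q_n(0)$ and $q_n(0)\to0$, we have $[x^n](t)\to[x](t)$ at every
continuity point of $[x]$. The path $[x]$ starts at $0$ and has positive
semi-definite increments. Moreover $[x_t]=[x]_t$ and $[x_{t-}]=[x]_{t-}$, because
in each case the two sides agree before $t$, are constant after $t$, and have the
same jump at $t$.

Fix $\delta_-\in(0,1)$ and $\delta_+>0$, and write $r(t):=\Delta x(t)/x(t-)$. As
in \cite[\S5.2]{HC}, the scenarios and the domain are
\begin{align*}
\Omega&:=\left\{x\in QV \mid x(t),x(t-)\in(0,\infty)^d,\
r(t)\in(-\delta_-,\delta_+)^d\ \ \forall t\right\},\\
\Lambda&:=\{(t,x_t)\mid t\ge0,\ x\in\Omega\}.
\end{align*}
If $x\in\Omega$, then $x^n_T\in\Omega$ for large $n$. Indeed, as $n\to\infty$,
any limit point of the returns $(x(t_{i+1})-x(t_i))/x(t_i)$ with $t_i\le T$ is
either $0$ or a value of $r$.

A \emph{functional} is a map $F$ on $\Lambda$. We put $F_-(t,x_t):=F(t,x_{t-})$
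and $\Delta F:=F-F_-$, and abbreviate $F(t,x_t)$ to $F_t$ when $x$ is understood.
We call $F$ \emph{horizontally constant} if $F(t+h,x_t)=F(t,x_t)$ for all
$(t,x_t)\in\Lambda$ and $h\ge0$.

\section{Foundation}

This section recalls continuous functionals and proves the one limit theorem we
need. An \emph{initial interval} is a set $[0,t]$ or $[0,t)$, and we write
\[
F([0,t],x):=F(t,x_t),\qquad F([0,t),x):=F(t,x_{t-}).
\]

\begin{Def}[Continuous functionals]\label{def:cont}
A functional $F:\Lambda\to\R^p$ is \emph{continuous} if the following hold for
every $x\in\Omega$.
\begin{itemize}
\item[(C1)] The path $t\mapsto F(t,x_t)$ is \cadlag{}, with left limit
$F(t,x_{t-})$ at $t$.
\item[(C2)] If $I_n$ are initial intervals whose right endpoints tend to $t$,
then $F(I_n,x^n)$ tends to $F([0,t],x)$ along the $n$ with $t'_n\in I_n$, and to
$F([0,t),x)$ along the other $n$.
\end{itemize}
\end{Def}

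\begin{Rem}
This regroups the eight conditions of \cite[Def.~3.9]{CC2} and
\cite[Def.~3.5]{HC}. Those labelled (a), (b) make up (C1). Those labelled (c),
(d) make up (C2), once $(I_n)$ is split into four subsequences according to
whether $I_n$ is closed and whether it contains $t'_n$. The price $x(t)$ is a
continuous functional, and so is any continuous function of continuous
functionals.
\end{Rem}

\begin{Lem}[Integrals against quadratic variation]\label{lem:time}
Let $F$ be a continuous functional with values in a set $K\subset\R^p$, and let
$g:K\times K\to\R$ be continuous. For $1\le j,l\le d$, the functional
\[
G(t,x_t):=\int_{[0,t]}g\big(F(s,x_{s-}),F(s,x_s)\big)\,d[x]_{jl}(s)
\]
is continuous and horizontally constant.
\end{Lem}

\begin{proof}
By polarisation, we may replace $[x]_{jl}$ by the non-decreasing function
$A:=v^\top[x]v$, where $v\in\R^d$. Fix $x$, let $f(s)$ be the integrand, and let
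$A_n,f_n$ be the same objects for $x^n$. By (C1), $f$ is Borel and locally
bounded. By (C2), every sequence of values $f_n(s_n)$ with $n\to\infty$ and $s_n$
bounded has a convergent subsequence. Hence the $f_n$ are locally bounded,
uniformly in large $n$.

Quadratic variation commutes with stopping, so $G$ is horizontally constant and
$G(I,x)=\int_If\,dA$ for every initial interval $I$. This gives (C1). For (C2),
let the endpoints of $I_n$ tend to $t$. We work along either of the two
subsequences, and let $I$ be $[0,t]$ or $[0,t)$ accordingly.

\emph{Step 1: the masses $a_n:=\int_{I_n}dA_n$ tend to $a:=\int_IdA$.}
The $A_n$ are monotone and converge to $A$ on a dense set. So all limit points of
$a_n$, $A_n(t'_n-)$ and $A_n(t'_n)$ lie in $[A(t-),A(t)]$. By \eqref{eq:qv},
\[
\Delta A_n(t'_n)=(v\cdot\Delta x^n(t'_n))^2\longrightarrow
(v\cdot\Delta x(t))^2=\Delta A(t),
\]
which is the whole length of that interval. Therefore, for every $t$,
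\begin{equation}\label{eq:atom}
A_n(t'_n-)\to A(t-),\qquad A_n(t'_n)\to A(t).
\end{equation}
The claim follows, since $a_n\ge A_n(t'_n)$ if $t'_n\in I_n$, and
$a_n\le A_n(t'_n-)$ otherwise.

\emph{Step 2: change of time.}
Let $\tau(u):=\inf\{s\mid A(s)\ge u\}$, and define $\tau_n$ from $A_n$ in the
same way. These maps carry Lebesgue measure to $dA$ and $dA_n$, so
\[
G(I_n,x^n)=\int_0^{a_n}f_n(\tau_n(u))\,du,\qquad
G(I,x)=\int_0^{a}f(\tau(u))\,du .
\]
By bounded convergence, it suffices to show that $f_n(\tau_n(u))\to f(\tau(u))$
for all but countably many $u\in(0,a)$.

Let $J$ be the countable set of times $s$ with $\Delta F(s,x_s)\ne0$. Discard the
values $A(s-),A(s)$ for $s\in J$, and the countably many values that $A$ takes
more than once. For any remaining $u$, put $s:=\tau(u)>0$. Then
$A(s-h)<u<A(s+h)$ for all small $h>0$, and hence $\tau_n(u)\to s$.

If $s\notin J$, the two limits in (C2) for $F$ coincide, so
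$f_n(\tau_n(u))\to f(s)$. If $s\in J$, then $A(s-)<u<A(s)$, and \eqref{eq:atom}
forces $\tau_n(u)=s'_n$ for large $n$. Applying (C2) to $[0,s'_n)$ and to
$[0,s'_n]$ gives $f_n(s'_n)\to f(s)$.
\end{proof}

\section{Portfolio allocation}

We first restate self-financing as a condition on the jumps of wealth. We then
exhibit the wealth of every convex combination of self-financing allocations.

\subsection{Self-financing allocations}

The market consists of $d$ assets with price path $x\in\Omega$, and cash with
price $1$. The following is \cite[Defs.~3.17, 4.1, 4.2]{HC}.

\begin{Def}[Self-financing allocation]\label{def:self}
An \emph{allocation} is a functional $\theta:\Lambda\to\Delta_d$ such that
$\theta_-=\widetilde\theta_-$ for some continuous $\widetilde\theta$. By (C1),
$\widetilde\theta$ is unique and takes values in $\Delta_d$. The allocation is
\emph{self-financing}, written $\theta\in\Theta$, if there is a continuous $V>0$
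for which the shares $\phi:=V\widetilde\theta/x$ and the cash
$\psi:=V-\phi\cdot x$ satisfy, for all $(t,x_t)\in\Lambda$ and $h\ge0$,
\begin{itemize}
\item[(i)] $\Delta\phi(t,x_t)\cdot x(t)+\Delta\psi(t,x_t)=0$,
\item[(ii)] $(\phi(t+h,x_t)-\phi(t,x_t))\cdot x(t)+\psi(t+h,x_t)-\psi(t,x_t)=0$.
\end{itemize}
\end{Def}

\begin{Lem}[Wealth is determined by its jumps]\label{lem:wealth}
Let $\theta$ be an allocation and let $V>0$ be continuous. Conditions (i) and
(ii) hold if and only if $V$ is horizontally constant and
\begin{equation}\label{eq:jump}
V=V_-(1+\theta_-\cdot r).
\end{equation}
In that case
\begin{equation}\label{eq:product}
\frac{V(t,x_t)}{V(0,x_0)}=\lim_{n\to\infty}\prod_{\pi_n\ni t_i\le t}
\left(1+\theta(t_i,x^n_{t_i-})\cdot\frac{\Delta x^n(t_i)}{x(t_i)}\right).
\end{equation}
\end{Lem}

\begin{proof}
Since $V=\phi\cdot x+\psi$, the left side of (ii) is $V(t+h,x_t)-V(t,x_t)$, and
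the left side of (i) is
$V-V_--\phi_-\cdot\Delta x=V-V_-(1+\theta_-\cdot r)$. This proves the
equivalence. Along the step path $x^n$, such a $V$ is constant between partition
points and jumps according to \eqref{eq:jump}. So the $n$-th product equals
$V(t,x^n_t)/V(0,x^n_0)$, and (C2) gives \eqref{eq:product}.
\end{proof}

The limit \eqref{eq:product} is the \emph{wealth} $W(\theta)$, as defined in
\cite[Def.~4.9, \S5]{HC}. Dividing $V$ by the continuous functional
$(t,x_t)\mapsto V(0,x_0)$ preserves the conditions of the lemma. Thus $W(\theta)$
is the unique positive, continuous, horizontally constant solution of
\eqref{eq:jump} with initial value $1$, and $\theta\in\Theta$ exactly when such a
solution exists.

\subsection{Convex combinations}

Fix $\theta^{(1)},\dots,\theta^{(m)}\in\Theta$, and let $\vartheta$ be the
$d\times m$ matrix with these columns. For $b\in\Delta_m$,
$\theta(b):=\vartheta b$ is an allocation; the remaining weight $1-\sum_kb_k$ is
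held in cash. Let $\sigma_s$ be the matrix with columns
$\theta^{(k)}(s,x_{s-})/x(s-)$, and put
\[
\Sigma_t:=\int_{[0,t]}\sigma_s^\top\,d[x](s)\,\sigma_s,\qquad
y:=\sigma^\top\Delta x=\vartheta_-^\top r .
\]
Here $\Sigma$ is the $m\times m$ matrix of \cite[\S5.2]{HC}, and the component
$y^{(k)}\in(-\delta_-,\delta_+)$ is the relative jump of $W(\theta^{(k)})$. The
increments of $\Sigma$ are positive semi-definite, and $\Delta\Sigma=yy^\top$ by
\eqref{eq:qv}. Hence
\begin{equation}\label{eq:split}
\Sigma_t=\Sigma^c_t+\sum_{s\le t}y_sy_s^\top ,
\end{equation}
where $\Sigma^c_t\ge0$ is continuous in $t$. With $\ell(u):=u-\ln(1+u)\ge0$,
define $Q(b)$ and $R=(R^{(k)})_{k\le m}$ by
\begin{equation}\label{eq:Q}
Q_t(b):=\frac12\,b^\top\Sigma^c_t\,b+\sum_{s\le t}\ell(b\cdot y_s),\qquad
R^{(k)}:=\ln W(\theta^{(k)})+Q(\mathbf e_k).
\end{equation}

\begin{Prop}[Explicit wealth]\label{prop:hull}
The functional $R$ is continuous. For every $b\in\Delta_m$ we have
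$\theta(b)\in\Theta$, and
\begin{equation}\label{eq:W}
W(b):=W(\theta(b))=\exp\big(b\cdot R-Q(b)\big).
\end{equation}
\end{Prop}

\begin{proof}
The function $\eta(u):=\ell(u)/u^2$, with $\eta(0):=\frac12$, is continuous on
$(-1,\infty)$. Since $y$ vanishes outside a countable set of times,
\eqref{eq:split} gives
\[
Q_t(b)=\int_{[0,t]}\eta(b\cdot y)\,b^\top d\Sigma\,b
=\sum_{j,l}\int_{[0,t]}\eta(b\cdot y)\,(\sigma b)_j(\sigma b)_l\,d[x]_{jl}.
\]
Take $F:=(\widetilde\vartheta,x)$ and $K:=(\Delta_d)^m\times(0,\infty)^d$. Each
integrand is a continuous function of $(F_-,F)\in K\times K$, because
$1+b\cdot y$ is a convex combination of $1$ and the positive ratios
$x_j(s)/x_j(s-)$. By Lem.~\ref{lem:time}, $Q(b)$ is continuous and horizontally
constant, and hence so is $R$. Both vanish at time $0$. By \eqref{eq:Q} and
\eqref{eq:jump}, their jumps are
\[
\Delta Q(b)=\ell(b\cdot y),\qquad
\Delta R^{(k)}=\ln(1+y^{(k)})+\ell(y^{(k)})=y^{(k)} .
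\]
So $V:=\exp(b\cdot R-Q(b))$ is positive, continuous and horizontally constant,
starts at $1$, and satisfies
\[
\Delta\ln V=b\cdot y-\ell(b\cdot y)=\ln(1+b\cdot y)
=\ln\big(1+\theta(b)_-\cdot r\big).
\]
This is \eqref{eq:jump}, and Lem.~\ref{lem:wealth} applies.
\end{proof}

\section{The universal algorithm}

From \eqref{eq:W} we now read off the curvature of log wealth and the wealth of
the universal portfolio. The exact ratio and its asymptotics follow.

Given $(T,x_T)\in\Lambda$, let $\eps_-,\eps_+\ge0$ be the smallest numbers such
that $y^{(k)}_s\in[-\eps_-,\eps_+]$ for all $k$ and all $s\le T$. Then
$\eps_\pm\le\delta_\pm$, and $\eps_\pm=0$ if $x$ is continuous on $[0,T]$.

\begin{Lem}[Curvature]\label{lem:hess}
The map $b\mapsto\ln W_T(b)$ is of class $C^2$ on $\Delta_m$, and
\[
\frac{\Sigma_T}{(1+\eps_+)^2}\;\le\;
-\nabla_b^2\ln W_T(b)=\Sigma_T^c+\sum_{s\le T}\frac{y_sy_s^\top}{(1+b\cdot y_s)^2}
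\;\le\;\frac{\Sigma_T}{(1-\eps_-)^2}.
\]
\end{Lem}

\begin{proof}
For $b\in\Delta_m$ we have $b\cdot y_s\in[-\eps_-,\eps_+]$. On this interval
$\ell''(u)=(1+u)^{-2}$ is bounded, and $\ell(0)=\ell'(0)=0$. So
$\ell(b\cdot y_s)$ and its first two derivatives in $b$ are $O(|y_s|^2)$,
uniformly in $b$ and $s$. As $\sum_{s\le T}|y_s|^2\le\operatorname{tr}\Sigma_T$,
we may differentiate $Q_T(b)$ twice term by term, and \eqref{eq:W} gives the
identity. The resulting matrix is \eqref{eq:split} with each positive
semi-definite summand multiplied by a number between $(1+\eps_+)^{-2}$ and
$(1-\eps_-)^{-2}$.
\end{proof}

\begin{Prop}[Universal portfolio]\label{prop:up}
The functional
\[
\widehat\theta:=\frac{\int_{\Delta_m}\theta(b)W(b)\,db}{\int_{\Delta_m}W(b)\,db}
\]
belongs to $\Theta$, and its wealth is
$\widehat W:=W(\widehat\theta)=m!\int_{\Delta_m}W(b)\,db$.
\end{Prop}

\begin{proof}
Put $M:=m!\int_{\Delta_m}W(b)\,db$ and $N:=m!\int_{\Delta_m}b\,W(b)\,db$. Since
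$Q\ge0$, we have $0<W(b)\le e^{|R|}$. Along each sequence of points of $\Lambda$
occurring in (C1) or (C2), $R$ converges and is therefore bounded. By bounded
convergence, $M$ and $N$ are continuous. As $N/M\in\Delta_m$, it follows that
$\widehat\theta=\vartheta N/M$ is an allocation. The functional $M$ is positive,
horizontally constant and starts at $1$. Integrating
$W(b)=W(b)_-(1+b\cdot y)$ over $b$ gives
$M=M_-+N_-\cdot y=M_-(1+\widehat\theta_-\cdot r)$, and Lem.~\ref{lem:wealth}
applies.
\end{proof}

\begin{Thm}[The exact ratio; Chiu {\cite[Thm.~5.26]{HC}}]\label{thm:main}
Let $(T,x_T)\in\Lambda$ be such that $\Sigma_T$ is positive definite. Then
$W^*_T:=\max_{b\in\Delta_m}W_T(b)$ is attained at exactly one point $b^*$. If
$b^*$ is interior to $\Delta_m$, then for some
$\delta\in[-\eps_+,\eps_-]\subset[-\delta_+,\delta_-]$,
\begin{equation}\label{eq:main}
\frac{\widehat W_T}{W^*_T}
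=\mu_m\!\left(\frac{\Sigma_T^{1/2}(\Delta_m-b^*)}{1-\delta}\right)
\frac{(1-\delta)^m\,m!\,(2\pi)^{m/2}}{\sqrt{\det\Sigma_T}},
\end{equation}
where $\mu_m$ denotes the standard normal law on $\R^m$. In particular,
$\delta=0$ when $x$ is continuous.
\end{Thm}

\begin{proof}
By Lem.~\ref{lem:hess}, $\ln W_T$ is continuous and strictly concave on the
compact convex set $\Delta_m$, so it has a unique maximiser $b^*$. If $b^*$ is
interior, the gradient vanishes there. With
$q(b):=\frac12(b-b^*)^\top\Sigma_T(b-b^*)$, Taylor's formula and
Lem.~\ref{lem:hess} give
\begin{equation}\label{eq:taylor}
e^{-q(b)/(1-\eps_-)^2}\le\frac{W_T(b)}{W_T^*}\le e^{-q(b)/(1+\eps_+)^2},
\qquad b\in\Delta_m .
\end{equation}
By Prop.~\ref{prop:up}, $\widehat W_T/W^*_T$ therefore lies between the values at
$\eps_-$ and at $-\eps_+$ of the continuous function
\[
\Phi(\delta):=m!\int_{\Delta_m}e^{-q(b)/(1-\delta)^2}\,db .
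\]
So it equals $\Phi(\delta)$ for some $\delta\in[-\eps_+,\eps_-]$. The
substitution $z=\Sigma_T^{1/2}(b-b^*)/(1-\delta)$ turns $\Phi(\delta)$ into the
right side of \eqref{eq:main}.
\end{proof}

Let $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$ be the extreme eigenvalues of
$\Sigma_t$. Both are non-decreasing in $t$.

\begin{Cor}[Asymptotics; Chiu {\cite[Cor.~5.28]{HC}}]\label{cor:asym}
Let $x\in\Omega$ satisfy $\lambda_{\min}(t_0)>0$ for some $t_0$. Suppose that the
maximiser $b^*(t)$ of $W_t$ converges to an interior point of $\Delta_m$ as
$t\to\infty$.
\begin{itemize}
\item[(i)] If $\lambda_{\min}(t)\to\infty$, then
\[
\frac{W_t^*}{\widehat W_t}\sim
\frac{\sqrt{\det\Sigma_t}}{(1-\delta_t)^m\,m!\,(2\pi)^{m/2}}
\]
with $\delta_t\in[-\delta_+,\delta_-]$, and with $\delta_t=0$ when $x$ is
continuous.
\item[(ii)] In all cases $\ln(W^*_t/\widehat W_t)=\frac12\ln\det\Sigma_t+O(1)$,
and there are $c,C>0$ such that, for large $t$,
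\[
c\,\big(1\vee\ln\lambda_{\min}(t)\big)\le\ln\frac{W^*_t}{\widehat W_t}
\le C\,\big(1\vee\ln\lambda_{\max}(t)\big).
\]
Hence $\ln(W^*_t/\widehat W_t)=O(\ln t)$ if $\lambda_{\max}$ grows at most
polynomially.
\end{itemize}
\end{Cor}

\begin{proof}
There is $\rho>0$ such that, for large $t$, the ball of radius $\rho$ about
$b^*(t)$ lies in $\Delta_m$. Then Thm.~\ref{thm:main} applies, and the set
measured by $\mu_m$ in \eqref{eq:main} contains the ball of radius
$\rho\sqrt{\lambda_{\min}(t)}/(1+\delta_+)$ about $0$. Its measure is thus
bounded away from $0$, and tends to $1$ if $\lambda_{\min}(t)\to\infty$. This
proves (i) and the first claim of (ii).

By \eqref{eq:taylor}, with $\kappa:=\lambda_{\min}(t_0)/(2(1+\delta_+)^2)$, we
also have $\widehat W_t/W_t^*\le m!\int_{\Delta_m}e^{-\kappa|b-b^*(t)|^2}db$,
and this bound has a limit less than $1$. So $\ln(W^*_t/\widehat W_t)$ stays above
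a positive constant for large $t$. The two inequalities now follow from
$\lambda_{\min}^m\le\det\Sigma\le\lambda_{\max}^m$.
\end{proof}

\begin{Rem}
In \cite{HC}, the bounds in (ii) are written $\mathit\Omega(\ln\lambda_{\min})$
and $O(\ln\lambda_{\max})$. The maximum with $1$ makes their meaning precise when
the eigenvalues stay bounded. The lower bound shows that it is needed in the
upper one.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{DD}
Dol\'eans-Dade, C. (1970)
\newblock {\em Quelques applications de la formule de changement de variables
pour les semimartingales}.
\newblock Z. Wahrscheinlichkeitstheorie verw. Gebiete, 16: 181--194.

\bibitem{HF}
F\"ollmer, H. (1981)
\newblock {\em Calcul d'It\^o sans probabilit\'es}.
\newblock S\'eminaire de Probabilit\'es, 15: 143--150.

\bibitem{TC}
Cover, T. (1991)
\newblock {\em Universal portfolios}.
\newblock Mathematical Finance, 1(1): 1--29.

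\bibitem{FJ}
Jamshidian, F. (1992)
\newblock {\em Asymptotically optimal portfolios}.
\newblock Mathematical Finance, 2(2): 131--150.

\bibitem{PB}
Billingsley, P. (1995)
\newblock {\em Probability and Measure}, 3rd edition.
\newblock Wiley, New York.

\bibitem{ERF}
Fernholz, E.R. (2002)
\newblock {\em Stochastic Portfolio Theory}.
\newblock Springer, New York.

\bibitem{YH}
Hirai, Y. (2017)
\newblock {\em Remarks on F\"ollmer's pathwise It\^o calculus}.
\newblock arXiv:1710.05541.

\bibitem{CC}
Chiu, H., Cont, R. (2018)
\newblock {\em On pathwise quadratic variation for c\`adl\`ag functions}.
\newblock Electronic Communications in Probability, 23, no.~85: 1--12.

\bibitem{CSW}
Cuchiero, C., Schachermayer, W., Wong, T.-K.L. (2019)
\newblock {\em Cover's universal portfolio, stochastic portfolio theory, and the
num\'eraire portfolio}.
\newblock Mathematical Finance, 29(3): 773--803.

\bibitem{CR}
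\v Cern\'y, A., Ruf, J. (2020)
\newblock {\em Simplified stochastic calculus via semimartingale representations}.
\newblock arXiv:2006.11914.

\bibitem{CC2}
Chiu, H., Cont, R. (2022)
\newblock {\em Causal functional calculus}.
\newblock Transactions of the London Mathematical Society, 9(1): 237--269.
Numbering as in arXiv:1912.07951.

\bibitem{CC3}
Chiu, H., Cont, R. (2023)
\newblock {\em A model-free approach to continuous-time finance}.
\newblock Mathematical Finance, 33(2): 257--273.

\bibitem{All}
Allan, A.L., Cuchiero, C., Liu, C., Pr\"omel, D.J. (2023)
\newblock {\em Model-free portfolio theory: a rough path approach}.
\newblock Mathematical Finance, 33(3): 709--765.

\bibitem{HC}
Chiu, H. (2024)
\newblock {\em Model-free portfolio allocation in continuous-time}.
\newblock arXiv:2411.05470, revised version.

\bibitem{HS}
Han, X., Schied, A. (2025)
\newblock {\em Universal portfolios in continuous time: an approach in pathwise
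It\^o calculus}.
\newblock arXiv:2504.11881.

\end{thebibliography}

\end{document}
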